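# Sub-Nyquist SAR via Quadrature Compressive Sampling with Shift-Register Chipping Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper establishes the restricted isometry property (RIP) of quadrature compressive sampling for synthetic aperture radar when the chipping sequences come from short shift registers. The condition of Yang, Chen, Chen and Xi assumes that all chips in a sequence are independent, and it requires a number $M$ of measurements quadratic in the sparsity $s$. We consider a basis with uniformly small entries and $N_a$ independently seeded pulses. Within a pulse we require only a moment condition, which holds for $4t$-wise independent chips, with $t$ at least logarithmic in the problem size. For a fixed isometry constant, $M\gtrsim s+s^2/(tN_a)$ measurements then suffice, up to logarithmic factors. An example shows that this order is sharp under the moment condition. We also treat a single maximal-length register with an independent seed for each pulse, assuming linear frequency modulated pulses, a bounded compression ratio and a register period comparable to the number of chips per pulse. The RIP then holds up to sparsity $\sqrt{N_aM}$, apart from logarithmic factors. For an explicit chirp basis, it fails at this order for every choice of seeds. For fully independent chips, our result recovers the known linear bound and does not improve it.

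**Keywords:** synthetic aperture radar; compressive sampling; restricted isometry property; shift-register sequences; limited independence

## 1. Introduction

A synthetic aperture radar (SAR) forms an image from the echoes of many pulses, and its data rate grows with the required resolution. When the scene is sparse, compressive sensing allows the echoes to be sampled below the Nyquist rate. Quadrature compressive sampling (QuadCS) [2] does this by mixing each echo with a binary chipping sequence, filtering the product and sampling it slowly. Yang, Chen, Chen and Xi [1] proposed to change the chipping sequence from pulse to pulse.

The resulting sensing matrix $A\in\mathbb C^{M\times N}$ is judged by its restricted isometry constant (RIC) $\delta_s$. This is the smallest number such that

$$(1-\delta_s)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta_s)\|x\|_2^2$$

for all $s$-sparse $x$. Suppose that each of $N_a$ pulses gives $M_r$ samples, so that $M=M_rN_a$. For fixed radar parameters and a fixed RIC, the main theorem of [1] requires

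$$M\gtrsim\chi s^2\ln(eN/s),\tag{1}$$

where $\chi=1$ for independent sequences and $\chi=N_a$ for equal sequences.

This theorem has two limitations. The first is the quadratic dependence on $s$, which known tools remove. Bounds linear in $s$ are available for the random demodulator [3], partial circulant matrices [4] and block diagonal matrices [5]. The theorem of Zhang et al. on modulated tight frames [6, Theorem III.2] covers the case $\chi=1$ and gives $M\gtrsim s\ln^2s\ln^2N$. Fewer logarithms are known for random row sampling [7], which is a different model.

The second limitation is shared by these results: the random variables are assumed to be fully independent. The receiver in [1] obtains its chips from a maximal-length linear feedback shift register (MLFSR) that is reseeded for each pulse. The chips of such a register satisfy many parity relations, so neither (1) nor its linear refinement applies to that receiver.

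Several earlier works weaken the independence assumption. Mishali and Eldar [8] analyze maximal-length and Gold sequences for random signals, and Harms et al. [9] study correlated Markov waveforms. Moment methods give the RIP under limited independence or small bias [10,11], using moments of order about $s\ln N$. With moments of order $t$ only, such methods reach supports of size about $t/\ln N$. The extension argument of Koiran and Zouzias [12] then reaches $s\approx\sqrt{tM}$, which makes no further use of the independence between pulses. Conversely, results for independent vector-valued measurements [13] use the independence between pulses but need at least about $s$ of them.

In this paper we show that the two sources of randomness can be used together, and that their effects multiply. Table 1 summarizes the guarantees. Consider a scene with $N_a$ comparable to $M_r$ and a bounded compression ratio. A register of logarithmic length then supports sparsity $M^{3/4}$, up to logarithmic factors, whereas (1) gives $M^{1/2}$ even with ideal chips.

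**Table 1.** Guaranteed sparsity with independently seeded pulses, for bounded basis coherence and a fixed RIC. Logarithmic factors are omitted.

| Chips within a pulse | Earlier methods | This paper |
|---|---|---|
| Independent | $\sqrt M$ [1]; $M$ [6] | $M$ |
| $4t$-wise independent, $t$ at least logarithmic and at most $M_r$ | $\max\{\sqrt{tM},N_a\}$ | $\sqrt{tN_aM}$ |
| One MLFSR of period comparable to the pulse interval; chirp pulses; bounded compression ratio | $N_a$ | $\sqrt{N_aM}$ |

Another contribution is a pair of converse results. They show that the last two entries are sharp, up to logarithmic factors, under the hypotheses of our theorems. In both examples, independent seeds increase the admissible sparsity by a factor $N_a$, again up to logarithmic factors. The factor inferred in [1] from two sufficient conditions was $\sqrt{N_a}$.

Section 2 describes the model and the chipping sequences. Section 3 gives the RIP analysis, Section 4 gives the converse results, and Section 5 concludes. The proofs are in Appendix A.

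**Notation.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard basis vectors are $e_a$, and $\langle u,v\rangle=u^*v$. The imaginary unit is $\mathrm j$, and $F_m$ is the unitary discrete Fourier transform (DFT) matrix of order $m$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

## 2. Sub-Nyquist SAR Model and Chipping Sequences

In this section, we write down the sensing matrix and then specify the sequences to be analyzed.

### 2.1. Sensing Matrix

Each pulse interval contains $L\ge M_r$ chips. Put $n=LN_a$, $q=L/M_r$ and $\omega=e^{\mathrm j2\pi/L}$. The bandpass filter is the $M_r\times L$ matrix $U$ with entries $\omega^{-fi}/\sqrt{M_r}$. Here $0\le i<L$, and $f$ runs over $M_r$ consecutive integers with midpoint $f_c$. The columns of $U$ have unit norm, and $\|U\|^2=q$. The off-diagonal entries of $G=U^*U$ are

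$$G_{ii'}=\omega^{f_ch}\,\frac{\sin(\pi M_rh/L)}{M_r\sin(\pi h/L)},\qquad h=i-i'.\tag{2}$$

We divide the pulses into $J$ groups of size $\chi=N_a/J$. All pulses in group $g$ use the sequence $p_g\in\{\pm1\}^L$, and $p_1,\dots,p_J$ are independent. The two settings of [1] are $J=N_a$ and $J=1$. If pulse $l$ belongs to group $g(l)$, the sensing matrix is

$$A=\operatorname{diag}\big(U\operatorname{diag}(p_{g(1)}),\dots,U\operatorname{diag}(p_{g(N_a)})\big)K,\tag{3}$$

where $K\in\mathbb C^{n\times N}$ maps a scene to its echoes at the chip rate. Throughout, $1\le s\le N$ and

$$\max_{i,a}|K_{ia}|\le\frac{\mu}{\sqrt n},\qquad\|Kx\|_2\le2\|x\|_2\quad\text{for all $s$-sparse }x.\tag{4}$$

The matrix of [1] has the form (3), up to a unitary factor on the left and a reordering of the chips. There $K$ is the upsampled chirp scaling basis, so $K^*K=I$. Equation (A29) of [1] evaluates $\mu^2$ as $\varpi^2/\xi$, where $\xi$ is the duty cycle and $\varpi$ is the peak of the normalized beam pattern.

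We bound the distortion caused by the sampler,

$$\tilde\delta_s=\sup\big\{\big|\|Ax\|_2^2-\|Kx\|_2^2\big|:\ \|x\|_2=1,\ \|x\|_0\le s\big\}.$$

If $K^*K=I$, then $\tilde\delta_s=\delta_s$. In general, $\delta_s$ is at most $\tilde\delta_s$ plus the RIC of $K$.

### 2.2. Chipping Sequences

For an integer $t\ge1$, let $\operatorname{ch}_t(y)=\sum_{k=0}^ty^{2k}/(2k)!$.

**Definition 1.** *Let $\kappa\ge1$. A random vector $p\in\{\pm1\}^L$ is $(t,\kappa)$-regular if $\mathbb Epp^T=I$ and*

$$\mathbb E\operatorname{ch}_t(p^TBp)\le\exp(\kappa^2\|B\|_F^2)\tag{5}$$

*for every real symmetric $B$ with zero diagonal and $\|B\|\le1/\kappa$.*

For independent uniform signs, the exponential form of the Hanson–Wright inequality [14] provides an absolute constant $\kappa_0\ge1$ such that

$$\mathbb E\exp(p^TBp)\le\exp(\kappa_0^2\|B\|_F^2)\tag{6}$$

for all such $B$ with $\|B\|\le1/\kappa_0$. The left side of (5) is the mean of a polynomial of degree $4t$. Hence every $4t$-wise independent sequence of uniform signs is $(t,\kappa_0)$-regular.

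Such sequences are generated by shift registers. Let $P=2^r-1\ge L$, let $\alpha$ be a primitive element of $\mathbb F_{2^r}$, and let $\psi(y)=(-1)^{\operatorname{Tr}y}$. For independent uniform $\lambda_k\in\mathbb F_{2^r}$, the dual BCH sequence

$$p_i=\psi\Big(\sum_{k=1}^{2t}\lambda_k\alpha^{(2k-1)i}\Big)$$

is $4t$-wise independent [15]. It needs at most $2tr$ register cells.

The output of a single MLFSR with $r$ cells and a nonzero seed $\lambda$ is

$$p_i=\psi(\lambda\alpha^i).\tag{7}$$

For (7), we use the structure of the transmitted pulse. We say that $K$ has *linear frequency modulated (LFM) form* if the restriction of each column to each pulse is

$$w_i\,e^{\mathrm j(\nu_0i^2+\nu i)},\qquad\max_i|w_i|+\sum_i|w_{i+1}-w_i|\le\frac{3\mu}{\sqrt n}.\tag{8}$$

The real chirp rate $\nu_0$ is common to all columns. The real frequency $\nu$ and the complex envelope $w$ may depend arbitrarily on the column and the pulse. Thus (8) includes sampled rectangular LFM echoes with any range migration and any beam pattern.

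## 3. Restricted Isometry Property (RIP) Analysis

A sequence with a short seed has atypical realizations whose probability is too large for a union bound over all sparse scenes. We therefore begin with a concentration inequality that allows a few groups to be exceptional.

**Lemma 1.** *Let $X_1,\dots,X_J$ be independent centered real random variables. Suppose that $\prod_g\mathbb E\operatorname{ch}_t(\theta X_g)\le e^H$ for some $\theta,H>0$, and put $\tau=8t/\theta$. With probability at least $1-3e^{-H}$,*

$$\#\{g:|X_g|>\tau\}\le\frac Ht,\qquad\Big|\sum_gX_g\mathbf 1\{|X_g|\le\tau\}\Big|\le\frac{16H}{\theta}.$$

**Proof.** See Appendix A.1. □

For $u\in\mathbb C^n$, let $u_g$ be its restriction to group $g$, and put $\|u\|_*=\sqrt{\chi q}\,\|u\|_\infty$. Let $V_g(u)$ be the vertical stack of the matrices $U\operatorname{diag}(u^{(l)})$, where $u^{(l)}$ is the part of $u$ in pulse $l$ and $l$ runs over group $g$. Define

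$$Q_g(u,v)=\langle V_g(u)p_g,V_g(v)p_g\rangle-\mathbb E\langle V_g(u)p_g,V_g(v)p_g\rangle.$$

Define Hermitian matrices $W_g$ by $x^*W_gy=Q_g(Kx,Ky)$. Then

$$\|Ax\|_2^2-\mathbb E\|Ax\|_2^2=\sum_gx^*W_gx.$$

For a failure probability $0<\eta<1$, put

$$\Lambda=\Big\lceil\ln\frac{100nN}{\eta}\Big\rceil,\quad\ell=\lceil\log_2s\rceil+1,\quad\rho^2=\frac{\chi\mu^2s}{M},\quad\bar s=\chi\mu^2s\ln^2(2s)\,\Lambda^2.$$

**Lemma 2.** *Let $\kappa\ge1$, and assume one of the following.*

*(I) Each $p_g$ is $(t,\kappa)$-regular, with $t\ge\Lambda$. In this case put $\beta=C_1\kappa(\Lambda+\sqrt{\Lambda M_r})\rho^2/s$, with $C_1$ as in (A3).*

*(II) For some $\beta>0$, all entries of all $W_g$ always have modulus at most $\beta$, and $\mathbb E|Q_g(u,v)|^2\le\kappa^2\|u_g\|_2^2\|v\|_*^2$ for all $g,u,v$. In this case put $t=1$.*

*Let*

$$E=\kappa\rho\Lambda+s\beta\Big(\frac{\Lambda^2}{t}+\sqrt{\frac{\Lambda^3\ell}{t}}\Big).$$

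*If $\ell E\le c$, then with probability at least $1-\eta$, every $s$-sparse unit vector $x$ satisfies $|\sum_gx^*W_gx|\le C\ell E$.*

**Proof.** See Appendices A.2 and A.3. □

The proof approximates a scene at successive scales by Maurey's sampling method, as in [4,16]. Each group is followed until it first becomes exceptional, in the spirit of adaptive truncation for empirical processes [17]. A scale that uses $m$ samples has only about $m\Lambda/t$ exceptional groups. We control their remaining error by two independent samples, chosen after the chips are known. We also replace the decoupling step of [4], which needs full independence, by a deterministic splitting.

**Theorem 1.** *Assume (4), and let $0<\delta,\eta<1$. Let $p_1,\dots,p_J$ be independent and $(t,\kappa)$-regular, with $t\ge\Lambda$. Then $\tilde\delta_s\le\delta$ with probability at least $1-\eta$, provided that*

$$M\ge\frac{C\kappa^2}{\delta^2}\,\bar s\Big(1+\frac{\bar s}{tN_a}\Big).\tag{9}$$

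**Proof.** See Appendix A.4. □

Condition (9) is linear in $\bar s$ as long as $\bar s\le tN_a$. With $\chi=1$ and bounded $\mu$, each pulse therefore needs independence of order only $1+s/N_a$, up to logarithmic factors. Beyond that range a quadratic term appears, but it is divided by $tN_a$. Fully independent chips are regular for every $t$, and (9) then reduces to $M\ge C\delta^{-2}\bar s$ in both settings of [1].

**Corollary 1.** *Let the sequences be as in Theorem 1. Assume (4), $K^*K=I$, $2s\le N$ and*

$$s\le\frac{c\,J\sqrt{M_r\min\{t,M_r\}}}{\kappa^2\mu^2\Lambda^4}.\tag{10}$$

*With probability at least $1-\eta$, the following holds for all $x$ and $y$ with $\|Ax-y\|_2\le\epsilon$. Every minimizer $x^\#$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\epsilon$ satisfies*

$$\|x-x^\#\|_2\le\frac C{\sqrt s}\min_{\|z\|_0\le s}\|x-z\|_1+C\epsilon.$$

Indeed, (10) implies (9) at order $2s$ with $\delta=1/2$, and $\delta_{2s}\le1/2$ gives the error bound by [18, Theorem 6.12].

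We next turn to the generator proposed in [1].

**Theorem 2.** *Assume (4), let $K$ have LFM form, and let $0<\delta,\eta<1$. Let each $p_g$ be given by (7), with period $P\ge L$ and independent uniform nonzero seeds. Then $\tilde\delta_s\le\delta$ with probability at least $1-\eta$, provided that $M_r\ge8/\delta$ and*

$$M\ge C\,\bar s\,\ln^2(2P)\Big(\frac q{\delta^2}+\frac{\sqrt P}{\delta}\Big).\tag{11}$$

**Proof.** See Appendix A.4. □

If $P\le2L$ and $q,\mu,\delta$ are fixed, then (11) allows sparsity of order $J\sqrt L/\Lambda^6$. For $J=N_a$, this is of order $\sqrt{N_aM}/\Lambda^6$.

## 4. Converse Results

In this section, the groups are the residue classes of the pulse index modulo $J$, where $J$ is any divisor of $N_a$.

### 4.1. Sharpness of the Two Guarantees

**Theorem 3.** *Let $2M_r=td^2$ and $L=4bM_r$, where $t,d,b$ are positive integers and $b$ is odd. There exist a unitary $K$ with $\mu^2=2$ and a $(t,\kappa)$-regular distribution with $\kappa\le C\sqrt{\ln(2M_r)}$ with the following property. If the sequences have this distribution, then*

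$$\delta_s\ge\frac15\quad\text{for}\quad s=2J\sqrt{2tM_r},$$

*with probability at least $1-C/M_r$.*

**Proof.** See Appendix A.5. □

Thus, for $\Lambda\le t\le M_r$, the RIP order $J\sqrt{tM_r}$ given by Theorem 1 has the correct dependence on each of $J$, $t$ and $M_r$, up to logarithmic factors.

**Theorem 4.** *Let $L=P=2^r-1$, with $r\ge4$ even. Let $K=F_{N_a}\otimes K_r$, where*

$$(K_r)_{ia}=L^{-1/2}e^{\mathrm j\pi(i-a)(i-a+1)/L},\qquad0\le i,a<L.$$

*This matrix is unitary and has LFM form with $\mu=1$. For the sequences (7) and every choice of nonzero seeds,*

$$\delta_s\ge1-\frac{\pi^2}{2q}\quad\text{for}\quad s=2J\big(\sqrt{L+1}+1\big).$$

**Proof.** See Appendix A.6. □

For this basis and bounded $q\ge9$, Theorems 2 and 4 place the largest order with $\delta_s<\sqrt2-1$ at $J\sqrt L$, up to logarithmic factors. Independent seeds therefore give a diversity gain of $N_a$ over equal seeds, up to the same factors. However, they do not reproduce ideal chips, which allow sparsity of order $JL$ apart from logarithms.

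### 4.2. Remarks

The sequences in Theorem 3 satisfy (5), but we do not claim that they are $4t$-wise independent. A particular code, such as a dual BCH code, may perform better than Theorem 1 guarantees. Theorem 4 concerns one critically sampled basis, and a factor $q$ separates it from the term $\sqrt P$ in Theorem 2.

A single long generator with independence of order $tN_a$, shared by all pulses, would reach sparsity about $\sqrt{tN_aM}$ by the moment argument of Section 1. Theorem 1 does not reduce that total number of random bits. It shows that they can be supplied as separate short seeds to one short register.

Finally, the condition printed in [1] contains $\delta^{-1}$, whereas (9) contains $\delta^{-2}$. The latter power is necessary. If $N\ge2M$, then $\|A^*A-I\|_F^2\ge N/2$, so some entry of $A^*A-I$ has modulus at least $(2N)^{-1/2}$. At a fixed ratio $N/M$, the constant $\delta_2$ is therefore at least of order $M^{-1/2}$.

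## 5. Conclusions

We proved RIP guarantees for QuadCS-based SAR that do not require independent chips within a pulse. For a basis with small entries, $J$ independent sequences satisfying a moment condition of at least logarithmic order $t$ support sparsity $J\sqrt{M_r\min\{t,M_r\}}$. For LFM pulses and a bounded compression ratio, one MLFSR of period comparable to $L$ with $J$ independent seeds supports sparsity $J\sqrt L$. Both statements hold up to logarithmic factors, and examples show that neither order can be increased by more than such factors under the same hypotheses. The exact logarithmic factors, and the MLFSR threshold at large compression ratios, remain open.

## Appendix A

### Appendix A.1. Proof of Lemma 1

If $|y|>8t$, then $\operatorname{ch}_t(y)\ge y^{2t}/(2t)!\ge4^{2t}$. Hence, for every real $y$,

$$\exp\big(2t\,\mathbf 1\{|y|>8t\}\big)\le\operatorname{ch}_t(y).$$

We also claim that

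$$\exp\Big(\frac y8\mathbf 1\{|y|\le8t\}\Big)\le\frac y8+\operatorname{ch}_t(y).$$

For $|y|>8t$, this follows from $y^2/2\ge|y|/8$. Otherwise put $z=y/8$. Since $|z|\le t$, each term of the series of $\cosh z$ beyond degree $2t$ is at most one quarter of the preceding term. Therefore

$$e^z-1-z\le2(\cosh z-1)\le\tfrac83(\operatorname{ch}_t(z)-1)\le\operatorname{ch}_t(y)-1.$$

Substitute $y=\theta X_g$ in the first inequality and $y=\pm\theta X_g$ in the second. Take expectations and multiply over $g$. Each of the three exponential moments is at most $e^H$, and Markov's inequality at level $e^{2H}$ proves the lemma.

### Appendix A.2. Auxiliary Estimates

We work under the hypotheses of Lemma 2. The definitions give

$$\|V_g(u)\|_F=\|u_g\|_2\le\sqrt{M_r}\|u\|_*,\qquad\|V_g(u)\|\le\|u\|_*,\qquad\|Ke_a\|_*\le\rho/\sqrt s.\tag{A1}$$

For each support of size $s$, choose a $1/4$-net of the corresponding unit sphere with at most $9^{2s}$ points. Let $T$ be the union of these nets, so that $|T|\le e^{s\Lambda}$. Put $Z_g(x)=x^*W_gx$, and let $\Xi$ be the supremum of $|\sum_gZ_g(x)|$ over $s$-sparse unit vectors. The usual net estimate for Hermitian matrices gives

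$$\Xi\le2\max_{x\in T}\Big|\sum_gZ_g(x)\Big|.\tag{A2}$$

**(a) One group.** Consider case (I). For a complex matrix $B'$, the centered real part of $p_g^TB'p_g$ equals $p_g^TBp_g$, where $B$ is real symmetric with zero diagonal, $\|B\|\le2\|B'\|$ and $\|B\|_F\le\|B'\|_F$.

Take $B'=V_g(u)^*V_g(v)$, an integer $1\le k\le t$, and

$$\theta^{-1}=2\kappa\big(1+\sqrt{M_r/k}\big)\|u\|_*\|v\|_*.$$

By (5) and (A1), $\mathbb E(\theta\operatorname{Re}Q_g(u,v))^{2k}\le(2k)!\,e^k$. The same holds for the imaginary part. Markov's inequality gives an absolute constant $C_1$ such that

$$\mathbb P\Big(|Q_g(u,v)|>C_1\kappa\big(k+\sqrt{kM_r}\big)\|u\|_*\|v\|_*\Big)\le e^{-10k}.\tag{A3}$$

Take $k=\Lambda$ and a union bound. Outside an event of probability $e^{-\Lambda}$,

$$\max_{g,a,a'}|(W_g)_{aa'}|\le\beta.\tag{A4}$$

Applying (5) to $\theta B$ and letting $\theta\to0$ also gives

$$\mathbb E|Q_g(u,v)|^2\le4\kappa^2\|u_g\|_2^2\|v\|_*^2.\tag{A5}$$

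In case (II), (A4) and (A5) hold by assumption.

**(b) Splitting a bilinear form.** Fix $u,v$ and $\theta,\gamma>0$ with $\|v\|_*\le\gamma$. We construct centered real functions $X_g,Y_g$ of $p_g$, and a remainder $R_g\ge0$, such that

$$|\operatorname{Re}Q_g(u,v)-X_g|\le Y_g+R_g,\tag{A6}$$

$$\max\{\mathbb E\operatorname{ch}_t(\theta X_g),\ \mathbb E\operatorname{ch}_t(\theta Y_g)\}\le\exp(\kappa^2\theta^2\gamma^2\|u_g\|_2^2).\tag{A7}$$

In case (II), take $X_g=\operatorname{Re}Q_g(u,v)$ and $Y_g=R_g=0$.

In case (I), put $\varepsilon=2\kappa\theta\gamma^2$, $V=V_g(u)$ and $V'=V_g(v)$. Let $\Pi$ be the projection onto the left singular vectors of $V$ with singular values above $\gamma/\varepsilon$. Its rank is at most $\varepsilon^2\|u_g\|_2^2/\gamma^2$, so $\|\Pi V'\|_F\le\varepsilon\|u_g\|_2$. Consequently, each of the matrices

$$V^*(I-\Pi)V',\qquad\varepsilon^{-1}V'^*\Pi V'$$

has spectral norm at most $\gamma^2/\varepsilon=1/(2\kappa\theta)$ and Frobenius norm at most $\gamma\|u_g\|_2$. Let $X_g$ and $Y_g$ be the centered real parts of their quadratic forms in $p_g$. Then (5) gives (A7).

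Next,

$$|\langle\Pi Vp_g,\Pi V'p_g\rangle|\le\varepsilon\|Vp_g\|_2^2+\varepsilon^{-1}\|\Pi V'p_g\|_2^2\le\varepsilon\|Vp_g\|_2^2+Y_g+\varepsilon\|u_g\|_2^2.$$

The right side has mean $2\varepsilon\|u_g\|_2^2$. Hence (A6) holds with

$$R_g=2\kappa\theta\gamma^2\big(\|V_g(u)p_g\|_2^2+3\|u_g\|_2^2\big).\tag{A8}$$

**(c) Sampling a scene.** Every $x\in T$ satisfies $\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1\le\sqrt{2s}$. It is therefore the mean of a random vector $z$ with values in

$$\{0\}\cup\{\pm\sqrt{2s}\,e_a,\ \pm\mathrm j\sqrt{2s}\,e_a:\ 1\le a\le N\}.$$

An *$m$-sample* of $x$ is an average $y$ of $m$ independent copies of $z$. As $x$ varies, there are at most $e^{m\Lambda}$ possible $m$-samples. For fixed $w$, Hoeffding's inequality applied to the real and imaginary parts gives

$$\mathbb P_y\Big(|w^*(y-x)|>7\|w\|_\infty\sqrt{s\Lambda/m}\Big)\le e^{-4\Lambda}.\tag{A9}$$

Let $y,y'$ be independent $m$-samples, and let $W$ be a fixed matrix with entries bounded by $\beta$. Apply (A9) first to $y'$ and the rows of $W$, and then to $y$ and $W(y'-x)$. This gives

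$$\mathbb P_{y,y'}\Big(|(y-x)^*W(y'-x)|>49s\beta\Lambda/m\Big)\le(N+1)e^{-4\Lambda}.\tag{A10}$$

**(d) Sums over the groups.** We claim that, outside an event of probability $e^{-\Lambda}$, (A4) implies

$$s\max_a\max_{x\in T}\sum_g|(W_gx)_a|^2\le\sigma^2:=C\big(\kappa^2\rho^2+s^2\beta^2\Lambda^2\ell\big).\tag{A11}$$

The proof counts level sets, as in [19]. Fix $a$. Let $w_g=W_ge_a$ if $\|W_ge_a\|_\infty\le\beta$, and let $w_g=0$ otherwise. These vectors are independent. By (A5), for $x\in T$,

$$\sum_g\mathbb E|w_g^*x|^2\le16\kappa^2\rho^2/s.$$

We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables exceeds twice its mean by more than $H$ with probability at most $e^{-H}$. Outside an event of probability $e^{-4\Lambda}$, it gives, for all $x\in T$,

$$\sum_g\min\{|w_g^*x|^2,\beta^2\}\le32\kappa^2\rho^2/s+\beta^2(s+4)\Lambda.$$

There are at most $\ell$ levels $h\in\{\beta,2\beta,4\beta,\dots\}$ with $h\le\sqrt s\beta$. For each, put $m=\lceil784s\beta^2\Lambda/h^2\rceil$. Outside an event of probability $\ell e^{-5\Lambda}$, every level and every possible $m$-sample $y$ satisfy

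$$\#\{g:|w_g^*y|>3h/4\}\le2\sum_g\mathbb P(|w_g^*y|>3h/4)+(m+5)\Lambda.$$

Fix a realization of the $w_g$ and a point $x\in T$. By (A9), Fubini's theorem and Markov's inequality, some $m$-sample $y$ of $x$ has two properties. First, $|w_g^*(y-x)|\le h/4$ for all the realized $w_g$. Second, $\sum_g\mathbb P(|w_g'^*(y-x)|>h/4)\le1$, where the $w_g'$ are independent copies of the $w_g$. Hence

$$\#\{g:|w_g^*x|>h\}\le2\sum_g\mathbb P(|w_g^*x|>h/2)+2+(m+5)\Lambda.$$

For $0\le v\le\sqrt s\beta$, we have

$$v^2\le\min\{v^2,\beta^2\}+4\sum_hh^2\mathbf 1\{v>h\},\qquad\sum_hh^2\mathbf 1\{v>h/2\}\le6v^2.$$

Since $h^2(m+5)\le Cs\beta^2\Lambda$, summation over the levels yields

$$\sum_g|w_g^*x|^2\le C\big(\kappa^2\rho^2/s+s\beta^2\Lambda^2\ell\big).$$

A union bound over $a$ proves (A11).

### Appendix A.3. Proof of Lemma 2

Put $\Delta=C_2E$, where $C_2$ is a large absolute constant. For $k\ge0$, define

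$$H_k=8\cdot2^k\Lambda,\qquad\gamma_k=7\rho\sqrt{\Lambda/2^k},\qquad\theta_k=\frac{H_k}{\Delta},\qquad\tau_k=\frac{8t\Delta}{H_k}.$$

Note that $H_k\gamma_k^2=392\rho^2\Lambda^2$. For $C_2$ large enough,

$$256\kappa^2\theta_k^2\gamma_k^2\le H_k,\qquad49s\beta\Lambda/2^k\le\tau_k,\qquad\sigma\sqrt{\Lambda/t}\le\Delta.\tag{A12}$$

The hypothesis $\ell E\le c$ implies $\rho\Lambda\le1$. In case (I), the definition of $\beta$ then gives $E\ge c\kappa(1+\sqrt{M_r/t})\rho^2\Lambda^2$. So in that case we may also assume

$$C_1\kappa\big(t+\sqrt{tM_r}\big)\gamma_k^2\le\tau_k.\tag{A13}$$

**Step 1: Nets that do not depend on the realized chips.** For $1\le k<\ell$, call a pair $(y,y')$ of possible $2^k$-samples *admissible for $x\in T$* if

$$\|K(y-x)\|_*\le\gamma_k,\qquad\|K(y'-x)\|_*\le\gamma_k,\tag{A14}$$

$$\sum_g\mathbb P\big(|(y-x)^*W_g(y'-x)|>\tau_k\big)\le e^{-2t}.\tag{A15}$$

The probability in (A15) is over the chips, so admissibility is a deterministic property.

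Two independent $2^k$-samples of $x$ are admissible for $x$ with probability at least $3/4$. Indeed, (A9) applied to the rows of $K$ shows that (A14) fails with probability at most $2ne^{-4\Lambda}$. In case (I), (A14) implies (A15), by (A3) with moment index $t$, by (A13), and because $J\le e^t$. In case (II), (A10) and (A12) show that the left side of (A15) has mean at most $e^{-3\Lambda}$. Since $t=1$, Markov's inequality applies.

For every pair that is admissible for some point of $T$, fix one such point $\pi_k(y,y')$. Let $T_k$ be the set of these points, so that $|T_k|\le\exp(2^{k+1}\Lambda)$. Put $T_0=\{0\}$ and $T_\ell=T$.

**Step 2: The good event.** We apply the splitting (b), with $\theta=\theta_k$ and $\gamma=4\gamma_k$, to two families.

- A *link* at level $k$, where $0\le k<\ell$, is a pair $(x',x'')\in T_k\times T_{k+1}$ with $\|K(x''-x')\|_*\le4\gamma_k$. Here we take $u=K(x''+x')$ and $v=K(x''-x')$. Then $\operatorname{Re}Q_g(u,v)=Z_g(x'')-Z_g(x')$.
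- A *label* at level $k$, where $1\le k<\ell$, is a pair $(y,y')$ for which $x'=\pi_k(y,y')$ is defined. Here we take $u=Kx'$ and $v=K(y+y'-2x')$.

In both families $\|u\|_2\le4$. By (A7) and (A12), Lemma 1 applies to $(X_g)$ and to $(Y_g)$, with $H=H_k$ and $\tau=\tau_k$. It bounds each truncated sum by $16\Delta$.

For a label, we also require

$$\#\{g:|(y-x')^*W_g(y'-x')|>\tau_k\}\le H_k/t.$$

By (A15) and independence, the exponential of $2t$ times this count has mean at most $e$. The requirement therefore fails with probability at most $e^{-H_k}$.

At level $k$ there are at most $\exp(6\cdot2^k\Lambda)$ links, and at most as many labels. For the last level, this uses $2^{\ell-1}\ge s$. Hence all these conclusions hold outside an event of probability

$$13\sum_{k\ge0}\exp(-2^{k+1}\Lambda)\le e^{-\Lambda}.$$

From now on, fix chips for which they hold together with (A4) and (A11). This event has probability at least $1-3e^{-\Lambda}\ge1-\eta$.

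For every link and every label,

$$\sum_gR_g\le C\Delta(1+\Xi).\tag{A16}$$

In case (II) this is trivial. In case (I), the factor $2\kappa\theta\gamma^2$ in (A8) is at most $\Delta$, by (A12). Moreover, $\sum_g\|V_g(Kx)p_g\|_2^2=\|Ax\|_2^2$ for every $x$, and $\|Ax'\|_2^2\le4+\Xi$ for $x'\in T$. This proves (A16).

**Step 3: A chain adapted to the chips.** Fix $x\in T$ and $1\le k<\ell$. Draw independent $2^k$-samples $y,y'$ of $x$, and put $b_g=|(y+y'-2x)^*W_gx|$. By (A11),

$$\mathbb E_{y,y'}\sum_gb_g^2\le\frac2{2^k}\,\mathbb E_z\sum_g|z^*W_gx|^2\le\frac{4\sigma^2}{2^k}.$$

Combine Markov's inequality with Step 1 and (A10). We obtain a pair $(y_k,y_k')$ that is admissible for $x$ and satisfies

$$\sum_gb_g^2\le\frac{16\sigma^2}{2^k},\qquad\max_g|(y_k-x)^*W_g(y_k'-x)|\le\tau_k.\tag{A17}$$

Set $x_k=\pi_k(y_k,y_k')$, $x_0=0$ and $x_\ell=x$. By (A14) and (A1), $\|K(x-x_k)\|_*\le2\gamma_k$ for all $k$. Thus each $(x_k,x_{k+1})$ is a link.

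**Step 4: Stopping the exceptional groups.** For $0\le k<\ell$, let $\mathcal E_k$ consist of the groups for which one of the following occurs.

- One of the two variables of the link $(x_k,x_{k+1})$ exceeds $\tau_k$ in modulus.
- We have $k+1<\ell$, and one of the two variables of the label $(y_{k+1},y_{k+1}')$, or the quantity $(y_{k+1}-x_{k+1})^*W_g(y_{k+1}'-x_{k+1})$, exceeds $\tau_{k+1}$ in modulus.

By Step 2, $|\mathcal E_k|\le2H_k/t+3H_{k+1}/t=8H_k/t$. Let $\mathcal S_k=\mathcal E_k\setminus\bigcup_{i<k}\mathcal E_i$, and let $\mathcal C_k$ be the complement of $\bigcup_{i\le k}\mathcal E_i$. At most $16H_k/t$ groups lie outside $\mathcal C_k$. Telescoping separately in each group gives

$$\sum_gZ_g(x)=\sum_{k<\ell}\sum_{g\in\mathcal C_k}\big(Z_g(x_{k+1})-Z_g(x_k)\big)+\sum_{k<\ell}\sum_{g\in\mathcal S_k}\big(Z_g(x)-Z_g(x_k)\big).\tag{A18}$$

Consider the first inner sum. On $\mathcal C_k$, the link variables equal their truncations. Removing the other groups from the truncated sum gives

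$$\Big|\sum_{g\in\mathcal C_k}X_g\Big|\le16\Delta+\tau_k\frac{16H_k}{t}=144\Delta,$$

and the same holds for $Y_g$. By (A6) and (A16), the first inner sum has modulus at most $C\Delta(1+\Xi)$.

Now consider the second inner sum. For $k=0$, each term has modulus at most $s\beta\le\tau_0$, so the sum has modulus at most $64\Delta$. For $k\ge1$, we use the identity

$$\operatorname{Re}y^*W_gy'-Z_g(x')=\operatorname{Re}x'^*W_g(y+y'-2x')+\operatorname{Re}(y-x')^*W_g(y'-x')$$

with $(y,y')=(y_k,y_k')$. For $x'=x$, the right side has modulus at most $b_g+\tau_k$, by (A17). For $x'=x_k$ and $g\in\mathcal S_k$, it has modulus at most $3\tau_k+R_g$, because $g\notin\mathcal E_{k-1}$. Here $R_g$ is the remainder of the label. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\sum_{g\in\mathcal S_k}|Z_g(x)-Z_g(x_k)|&\le4\tau_k|\mathcal S_k|+\sum_gR_g+\frac{4\sigma\sqrt{|\mathcal S_k|}}{2^{k/2}}\\&\le256\Delta+C\Delta(1+\Xi)+32\sigma\sqrt{\Lambda/t}.\end{aligned}$$

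By (A12), this is at most $C\Delta(1+\Xi)$.

Equations (A2) and (A18) now give $\Xi\le C\ell\Delta(1+\Xi)$. If the constant $c$ in the hypothesis is small enough, then $C\ell\Delta\le1/2$. Hence $\Xi\le2C\ell\Delta$, which proves the lemma.

### Appendix A.4. Proofs of Theorems 1 and 2

Put $\vartheta=\rho\Lambda\ell$, so that $\vartheta^2\le C\bar s/M$.

**Theorem 1.** Regularity gives $\mathbb E\|Ax\|_2^2=\|Kx\|_2^2$. Since $t\ge\Lambda$, case (I) of Lemma 2 has

$$\ell E\le C\kappa\Big(\vartheta+\big(1+\sqrt{M_r/t}\big)\vartheta^2\Big)\le C\kappa\Big(\sqrt{\frac{\bar s}M}+\frac{\bar s}M+\frac{\bar s}{\sqrt{tN_aM}}\Big).$$

Under (9) with a large constant, this is at most a small multiple of $\delta$. Lemma 2 proves the theorem.

**Theorem 2.** For $0<|h|<L$, the sequence (7) satisfies

$$p_ip_{i+h}=\psi(\lambda'\alpha^i),\qquad\lambda'=\lambda(1+\alpha^h),$$

and $\lambda'$ is uniform among the nonzero elements. In particular, $\mathbb Ep_ip_{i+h}=-1/P$. Since $\|G-I\|\le q$, every $s$-sparse unit vector satisfies

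$$\big|\mathbb E\|Ax\|_2^2-\|Kx\|_2^2\big|\le4q/P\le4/M_r\le\delta/2.\tag{A19}$$

We now verify case (II). Write $G_h=G_{i,i+h}$. The form $Q_g(u,v)$ is obtained by centering

$$\sum_{0<|h|<L}G_h\sum_ia_{h,i}\,p_{g,i}\,p_{g,i+h},\qquad a_{h,i}=\sum_{l:\,g(l)=g}\overline{u^{(l)}_i}\,v^{(l)}_{i+h},\tag{A20}$$

where both $i$ and $i+h$ lie in $[0,L)$. By (2), $|G_h|\le q/(2\min\{|h|,L-|h|\})$. Thus $\sum_{h\ne0}|G_h|\le2q\ln(2L)$.

By orthogonality of the additive characters, the inner sum in (A20) has second moment at most

$$\frac{P+1}P\sum_i|a_{h,i}|^2\le2\chi\|v\|_\infty^2\|u_g\|_2^2=\frac2q\|u_g\|_2^2\|v\|_*^2.$$

Minkowski's inequality gives the variance condition with $\kappa=C\sqrt q\ln(2P)$.

The classical Gauss sum estimate states that

$$\Big|\sum_{i=0}^{P-1}\psi(\lambda'\alpha^i)e^{-\mathrm j2\pi ki/P}\Big|\le\sqrt{P+1}$$

for all integers $k$ and all $\lambda'\ne0$. Expand the sequence in its Fourier series and sum the resulting geometric progressions. For every interval $I$ of length at most $P$ and every real $\nu$, this gives

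$$\Big|\sum_{i\in I}\psi(\lambda'\alpha^i)e^{\mathrm j\nu i}\Big|\le\frac{\sqrt{P+1}}P\sum_{k=0}^{P-1}\min\Big\{P,\frac1{|\sin(\pi k/P+\nu/2)|}\Big\}\le C\sqrt P\ln(2P).$$

Let $u$ and $v$ be columns of $K$. By (8), the quadratic phases cancel in $\overline{u_i^{(l)}}v_{i+h}^{(l)}$. What remains is a linear phase times an envelope whose maximum and total variation are at most $C\mu^2/n$. Summation by parts bounds (A20), for every nonzero seed, by

$$Cq\ln(2L)\,\frac{\chi\mu^2}n\sqrt P\ln(2P).$$

Centering at most doubles this bound. Since $q/n=1/M$, case (II) holds with $s\beta=C\rho^2\sqrt P\ln^2(2P)$. Therefore

$$\ell E\le C\big(\sqrt q\ln(2P)\,\vartheta+\sqrt P\ln^2(2P)\,\vartheta^2\big).$$

Under (11), Lemma 2 gives $\Xi\le\delta/2$. Adding (A19) proves the theorem.

### Appendix A.5. Proof of Theorem 3

We first record a reduction used in both converse proofs. Let $K=F_{N_a}\otimes K_r$. The normalized indicator of one residue class modulo $J$ equals $F_{N_a}x_0$ for a $J$-sparse unit vector $x_0$. If $p$ is the sequence of that group, then

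$$\langle A(x_0\otimes x),A(x_0\otimes x')\rangle=\langle U\operatorname{diag}(p)K_rx,\ U\operatorname{diag}(p)K_rx'\rangle.\tag{A21}$$

Hence an obstruction for one pulse gives an obstruction for $A$ at $J$ times the sparsity.

**Step 1: A graph.** Put $m=td$ and $\Gamma=2\ln m+5$. Take the union of $d$ independent uniform perfect matchings between two sets of $m$ vertices. This multigraph has $md=2M_r$ edges.

Fix $k\le\min\{2t,m\}$ vertices on each side. The number $X$ of edges between them is a sum of independent hypergeometric variables. Hoeffding's comparison with sampling with replacement [20] gives

$$\mathbb Ee^X\le\exp(2dk^2/m)\le e^{4k}.$$

Thus $\mathbb P(X>k\Gamma)\le m^{-2k}e^{-k}$. Since $\sum_{k\ge1}e^{-k}<1$, we can fix a graph with the following property. For every $k\le2t$, any two sets of at most $k$ vertices on opposite sides span at most $k\Gamma$ edges.

Assign independent uniform signs $\phi$ and $\phi'$ to the vertices of the two sides. For an edge $e$ with endpoints $e^-$ and $e^+$, put $\zeta_e=\phi(e^-)\phi'(e^+)$. Latała's estimate for decoupled Rademacher chaos [21] implies that, for a real matrix $R$ and $k\ge2$,

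$$\big(\mathbb E|\phi^TR\phi'|^k\big)^{1/k}\le C\Big(\sqrt k\|R\|_F+\sup_{x,y}x^TRy\Big),$$

where the supremum is over $\|x\|_\infty,\|y\|_\infty\le1$ and $\|x\|_2^2,\|y\|_2^2\le k$.

For a real vector $a$, write $\sum_ea_e\zeta_e=\phi^TR\phi'$. Edge multiplicities are at most $\Gamma$, so $\|R\|_F^2\le\Gamma\|a\|_2^2$. For an integer $k\le2t$, the Cauchy–Schwarz inequality gives

$$x^TRy\le\|a\|_2\Big(\sum_ex_{e^-}^2y_{e^+}^2\Big)^{1/2}\le\sqrt{k\Gamma}\,\|a\|_2.$$

The last step holds because the sum is maximized by indicator vectors of at most $k$ vertices. Using $(2k)!\ge k^kk!$, we obtain

$$\mathbb E\operatorname{ch}_t\Big(\sum_ea_e\zeta_e\Big)\le\exp(C\Gamma\|a\|_2^2).\tag{A22}$$

**Step 2: The chips.** Divide the $L$ positions into $2M_r$ consecutive blocks of length $2b$, one for each edge. For $z\in\{\pm1\}^{2b}$, let $S$ and $S'$ be the sums of its two halves. They are nonzero because $b$ is odd. Given the vertex signs, draw the blocks $z_e$ independently, with density

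$$1+\zeta_e\operatorname{sgn}(SS')$$

relative to the uniform distribution. Each block is marginally uniform and conditionally symmetric, so $\mathbb Epp^T=I$.

Let $\mathbb E'$ denote expectation given the vertex signs, and let $\mathbb E_0$ denote expectation for a uniform block. Let $B$ be real symmetric with zero diagonal and $\|B\|\le c$, and let $B_{ee'}$ be its blocks. Put

$$a_e=\mathbb E_0[\operatorname{sgn}(SS')\,z^TB_{ee}z],\qquad\text{so that}\qquad|a_e|\le\sqrt2\|B_{ee}\|_F.$$

We claim that

$$\mathbb E'\exp\Big(p^TBp-\sum_ea_e\zeta_e\Big)\le\exp(C\|B\|_F^2).\tag{A23}$$

For a diagonal block, put $Y=z_e^TB_{ee}z_e$. The density is at most $2$ and $e^Y-1-Y\ge0$. Hence (6) gives

$$\mathbb E'e^Y\le1+a_e\zeta_e+2\big(e^{\kappa_0^2\|B_{ee}\|_F^2}-1\big)\le\exp\big(a_e\zeta_e+C\|B_{ee}\|_F^2\big).$$

The last inequality follows by treating $\|B_{ee}\|_F\le1$ and $\|B_{ee}\|_F>1$ separately.

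For the off-diagonal blocks we follow [14]. Symmetry and the density bound give

$$\mathbb E'e^{y^Tz_e}\le1+2\big(e^{\|y\|_2^2/2}-1\big)\le e^{\|y\|_2^2}.$$

Apply Jensen's inequality over a uniformly random subset $I$ of the blocks, and then use this estimate on $I$ and on its complement. With independent standard Gaussian vectors $w$ and $w'$, we get

$$\mathbb E'\exp\Big(\sum_{e\ne e'}z_e^TB_{ee'}z_{e'}\Big)\le\max_I\mathbb E\exp\big(8w^TB_{I,I^c}w'\big)\le\exp(C\|B\|_F^2).$$

Here the Gaussian expectation equals $\det(\mathrm{Id}-64B_{I,I^c}^TB_{I,I^c})^{-1/2}$. The Cauchy–Schwarz inequality combines the diagonal and off-diagonal estimates into (A23).

By convexity, $\operatorname{ch}_t(y+y')\le\frac12\cosh(2y)+\frac12\operatorname{ch}_t(2y')$. Thus (A22) and (A23) show that $p$ is $(t,C\sqrt\Gamma)$-regular. Scaling $B$ to zero in (A23) also shows that the conditional variance of $p^TBp$ is at most $C\|B\|_F^2$.

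**Step 3: The basis and the scenes.** Arrange the positions in the first halves of the blocks as an $m\times db$ array, with rows indexed by the left endpoints. Arrange the second halves in the same way, using the right endpoints. Let $K_r$ be the direct sum of the two-dimensional DFTs on these arrays, with row $i$ multiplied by $\omega^{f_ci}$. It is unitary, and its entries have modulus at most $\sqrt{2/L}$.

Define $u_i=\sqrt{2/L}\,\omega^{f_ci}\phi(e^-)$ on the first half of each block $e$, and $u_i=0$ on the second halves. Define $u'$ in the same way on the second halves, using $\phi'(e^+)$. A function of the row index alone has at most $m$ nonzero Fourier coefficients. Hence $u=K_rx$ and $u'=K_rx'$, where $x$ and $x'$ are $m$-sparse unit vectors with disjoint supports.

Let

$$Z=\operatorname{Re}\sum_{i,i'}\overline{u_i}\,G_{ii'}\,u'_{i'}\,p_ip_{i'}.$$

Positions in different blocks have $\mathbb E'p_ip_{i'}=0$. For positions in opposite halves of block $e$,

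$$\zeta_e\,\mathbb E'p_ip_{i'}=(\mathbb E_0|S|/b)^2\ge\frac1{3b},$$

by Hölder's inequality and $\mathbb E_0S^4\le3b^2$. For these positions $|i-i'|<L/(2M_r)$, so the real factor in (2) is at least $2/\pi$. Therefore

$$\mathbb E'Z\ge2M_rb^2\cdot\frac2L\cdot\frac2\pi\cdot\frac1{3b}=\frac2{3\pi}>\frac15.$$

The matrix defining $Z$ has squared Frobenius norm at most $4\|G\|_F^2/L^2=4/M_r$. By Chebyshev's inequality, $Z\ge1/5$ with probability at least $1-C/M_r$. By (A21), $\delta_{2mJ}\ge Z$. Since $m=\sqrt{2tM_r}$, the theorem follows.

### Appendix A.6. Proof of Theorem 4

The construction uses the Dirac comb, the classical extremal example for the discrete uncertainty principle [22].

The chirp $w(i)=e^{\mathrm j\pi i(i+1)/L}$ has period $L$, because $L$ is odd. It satisfies $w(i-a)=w(i)w(-a)\omega^{-ia}$. Hence $K_r$ is circulant and unitary, and $K$ has the form (8) with $\mu=1$.

Put $m=2^{r/2}+1$. The powers of $\alpha^m$ are the nonzero elements of the subfield $\mathbb F_{2^{r/2}}$, on which the trace of $\mathbb F_{2^r}$ vanishes. Let $\lambda$ be the seed of the group in (A21), and choose $i_0$ with $\lambda(1+\alpha)\alpha^{i_0}=1$. With indices modulo $L$,

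$$p_ip_{i+1}=\psi(\alpha^{i-i_0})=1\qquad\text{for all }i\equiv i_0\pmod m.\tag{A24}$$

Let $u_0$ equal $w(i)$ on this residue class and zero elsewhere. Then

$$(K_r^*u_0)_a=L^{-1/2}\,\overline{w(-a)}\sum_{i\equiv i_0\ (\mathrm{mod}\ m)}\omega^{ia},$$

which vanishes unless $L/m$ divides $a$. Thus $K_r^*u_0$ is $m$-sparse.

Let $S$ be the cyclic shift by one position, and put $u=(I-\omega^{f_c}S)u_0$. Since $K_r$ is circulant, $x=K_r^*u$ is $2m$-sparse. The two combs are disjoint, so $\|x\|_2^2=2\|u_0\|_2^2$. By (A24),

$$\operatorname{diag}(p)u=(I-\omega^{f_c}S)\operatorname{diag}(p)u_0.$$

At each frequency $f$ of the passband, the operator $I-\omega^{f_c}S$ multiplies by $1-\omega^{f_c-f}$, which has modulus at most $\pi/q$. Consequently,

$$\|U\operatorname{diag}(p)K_rx\|_2^2\le\frac{\pi^2}{q^2}\,q\,\|u_0\|_2^2=\frac{\pi^2}{2q}\|x\|_2^2.$$

Equation (A21) now gives $\delta_{2mJ}\ge1-\pi^2/(2q)$, as claimed.

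## References

1. Yang, H.; Chen, C.; Chen, S.; Xi, F. Sub-Nyquist SAR via quadrature compressive sampling with independent measurements. *Remote Sens.* **2019**, *11*.
2. Xi, F.; Chen, S.; Liu, Z. Quadrature compressive sampling for radar signals. *IEEE Trans. Signal Process.* **2014**, *62*, 2787–2802.
3. Tropp, J.A.; Laska, J.N.; Duarte, M.F.; Romberg, J.K.; Baraniuk, R.G. Beyond Nyquist: Efficient sampling of sparse bandlimited signals. *IEEE Trans. Inf. Theory* **2010**, *56*, 520–544.
4. Krahmer, F.; Mendelson, S.; Rauhut, H. Suprema of chaos processes and the restricted isometry property. *Commun. Pure Appl. Math.* **2014**, *67*, 1877–1904.
5. Eftekhari, A.; Yap, H.L.; Rozell, C.J.; Wakin, M.B. The restricted isometry property for random block diagonal matrices. arXiv:1210.3395.
6. Zhang, P.; Gan, L.; Sun, S.; Ling, C. Modulated unit-norm tight frames for compressed sensing. arXiv:1411.7630.
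7. Burstein, W.; Iosevich, A.; Krause, B. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
8. Mishali, M.; Eldar, Y.C. Expected RIP: Conditioning of the modulated wideband converter. arXiv:0909.5179.
9. Harms, A.; Bajwa, W.U.; Calderbank, R. A constrained random demodulator for sub-Nyquist sampling. arXiv:1204.0839.
10. Bandeira, A.S.; Fickus, M.; Mixon, D.G.; Moreira, J. Derandomizing restricted isometries via the Legendre symbol. arXiv:1406.4089.
11. Rao, S. Satisfying the restricted isometry property with the optimal number of rows and slightly less randomness. arXiv:2311.07889.
12. Koiran, P.; Zouzias, A. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inf. Theory* **2014**, *60*, 4999–5006.
13. Junge, M.; Lee, K. Generalized notions of sparsity and restricted isometry property. Part I: A unified framework. arXiv:1706.09410.
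14. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
15. Alon, N.; Babai, L.; Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* **1986**, *7*, 567–583.
16. Rudelson, M.; Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Commun. Pure Appl. Math.* **2008**, *61*, 1025–1045.
17. Ossiander, M. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **1987**, *15*, 897–919.
18. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Birkhäuser: New York, NY, USA, 2013.
19. Haviv, I.; Regev, O. The restricted isometry property of subsampled Fourier matrices. In Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2016; pp. 288–297.
20. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
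21. Latała, R. Tail and moment estimates for some types of chaos. *Studia Math.* **1999**, *135*, 39–53.
22. Donoho, D.L.; Stark, P.B. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* **1989**, *49*, 906–931.
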